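\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Lap}{\mathbb{L}}
\newcommand{\M}{\hat{\mathcal{M}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Direct Proof of Convexity for the Vulnerability of Coupled
Phase-Oscillators with Applications to Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagpal, Nair, Parise, and Anderson showed that the vulnerability of a node
in a network of coupled phase-oscillators is a convex function of the edge
weights. We prove their theorem from the definition of the measure by
expanding one square and taking an average. The proof needs no eigenvectors,
regularized Laplacian, matrix convexity theorem, or variational principle.
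The same square solves the single-node design problem on every connected
network: the least vulnerability of a node is the square of its mean distance
to the nodes of the network. This replaces the separate arguments previously
given for complete graphs and trees. Finally, the equality case answers a
question of the same authors. The measure is strictly convex exactly when the
network is a tree or its only cycle is a triangle.
\end{abstract}

\begin{IEEEkeywords}
Convexity, coupled phase-oscillators, effective resistance, Laplacian
pseudoinverse, robust network design
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etworks} of coupled oscillators are a standard model for
systems whose parts must keep a common frequency, the electric grid among
them. A designer who has a limited amount of coupling to distribute over such
a network faces two questions:
\begin{enumerate}
\item Is finding the most robust distribution a convex problem?
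\item What does the best distribution look like, and is it unique?
\end{enumerate}

The main theorem of Nagpal et al.~\cite[Theorem~2]{Nagpal} answers the first
question in the affirmative. This work gives a simpler proof of that theorem,
and uses the proof to address the second question for a single perturbed
node. The setting is a simple, connected, undirected network $G=(V,E)$ with
$n\geq2$ nodes and $m$ edges, in which edge $(i,j)$ carries a weight
$b_{ij}\geq0$. Node $i$ has a natural frequency $\omega_i$ and a phase
$\theta_i$ that obeys
\[
\dot\theta_i=\omega_i-\sum_{j:(i,j)\in E}b_{ij}\sin(\theta_i-\theta_j).
\]

\textbf{Notation.} We write $e_i$ for the $i$th standard basis vector and
$\one$ for a vector of ones. Entries of $b\in\mathbb{R}^m$ are written
$b_{ij}$ or $b_l$, where $l=(i,j)$ is an edge. The Laplacian
\[
\Lap(b)=\sum_{(i,j)\in E}b_{ij}(e_i-e_j)(e_i-e_j)^T
\]
is linear in $b$, and $x^T\Lap(b)x=\sum_{(i,j)\in E}b_{ij}(x_i-x_j)^2$. For
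$b\geq0$, let $G(b)$ be the network on $V$ formed by the edges of positive
weight. If $G(b)$ is connected, this sum of squares vanishes only for
constant $x$. The Moore--Penrose pseudoinverse of $\Lap=\Lap(b)$ is then the
symmetric matrix $\Lap^\dagger$ with
\begin{equation}\label{eq:pinv}
\Lap^\dagger\one=0,\qquad \Lap\Lap^\dagger=I-\one\one^T/n.
\end{equation}

\subsection{Vulnerability Measure}
Tyloo et al.~\cite{Tyloo} measure the vulnerability of node $k$ by the spread
of frequencies that slow noise in $\omega_k$ produces across the network.
When the steady-state phase differences are small, their measure is
approximated, up to a constant factor, by
\begin{equation}\label{eq:measure}
\M_k(b)=n^{-1}\sum_j\Omega_{jk}(b)-n^{-2}\sum_{i<j}\Omega_{ij}(b),
\end{equation}
where $\Omega_{ij}=\Lap^\dagger_{ii}+\Lap^\dagger_{jj}-2\Lap^\dagger_{ij}$ is
the effective resistance between $i$ and $j$. As in~\cite{Nagpal}, we take
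\eqref{eq:measure} as the definition of the quantity to be minimized.

\subsection{Existing Literature and Contributions}
The starting point is the identity $\M_k=\Lap^\dagger_{kk}$, found in Van
Mieghem et al.~\cite{VanMieghem}. From there, the literature offers three
main routes to convexity.

The \textit{matrix} route is the one taken in~\cite{Nagpal}. After a spectral
decomposition, it expresses $\Lap^\dagger$ through the inverse of
$\Lap+\one\one^T/n$ and quotes the convexity of $Y\mapsto z^TY^{-1}z$ on
positive definite matrices, following Ghosh et al.~\cite{Ghosh}. Ogbonna et
al.~\cite{Ogbonna} recently treated a related measure in the same way. The
\textit{flow} route, used for dissipated power in~\cite{Parameswaran}, relies
on Thomson's principle, on the joint convexity of the energy in flows and
weights, and on the fact that partial minimization preserves convexity. The
\textit{potential} route is the shortest we know. It first establishes the
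Dirichlet principle
\[
z^T\Lap^\dagger z=\sup_x\,(2z^Tx-x^T\Lap x),\qquad z^T\one=0,
\]
which appears in this form in~\cite[Section~2]{Facca}, and then uses the
convexity of a supremum of affine functions~\cite{Boyd}.

Each route converts the measure into another object and applies a convexity
theorem to that object. Our first contribution is a proof that omits both
steps and uses only \eqref{eq:pinv} and the formula for $\Lap(b)$. The device
of expanding a square is classical. The square we use also underlies the
Dirichlet principle, and matrix inequalities of this kind have long been
known in experimental design~\cite{Kiefer,Pukelsheim}. Compared with the
potential route, the gain is therefore economy and not a new principle: two
columns of pseudoinverses are compared directly, so that no auxiliary
optimization problem has to be posed or solved.

Second, we obtain the other two theorems of~\cite{Nagpal}, on complete graphs
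and on trees, from one short argument that applies to every connected
network. The resulting formula is an instance of the known correspondence
between optimal conductances and $\ell_1$-minimal
flows~\cite{Bonifaci,Facca}, whose counterpart in statistics is Elfving's
theorem~\cite{Elfving}. Third, we settle the question of strict convexity
raised in the conclusion of~\cite{Nagpal}; we know of no earlier answer. None
of our proofs relies on a cited result.

Section~\ref{sec:problem} states the design problem.
Section~\ref{sec:framework} proves the convexity theorem and examines its
equality case. Section~\ref{sec:interpretations} finds the optimal weights,
and Section~\ref{sec:grid} relates them to the grid study in~\cite{Nagpal}.

\section{Problem Formulation}\label{sec:problem}
The admissible edge weights form the set
\[
\X=\{b\in\mathbb{R}^m: b\geq0,\ b^T\one=1,\ G(b)\text{ is connected}\}.
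\]
Individual weights may vanish. The set is convex, because an edge that has
positive weight in $b'$ also has positive weight in
$\sigma b'+(1-\sigma)b''$ when $0<\sigma<1$ and $b''\geq0$. Given nodes
$k^1,\dots,k^r$ at which perturbations are expected, the design problem
of~\cite{Nagpal} is
\begin{equation}\label{eq:problem}
\min_{b\in\X}\ \mathcal{F}\big(\M_{k^1}(b),\dots,\M_{k^r}(b)\big),
\end{equation}
with $\mathcal{F}=\max$ as the principal example.

\section{Optimization Framework}\label{sec:framework}

\subsection{Convexity of the Measure}
Theorem~\ref{thm:convex} is the main theorem of~\cite{Nagpal}, under the same
hypotheses.

\begin{theorem}\label{thm:convex}
For every simple, connected network $G$ and every node $k$, the function
$\M_k$ is convex on $\X$.
\end{theorem}

\begin{IEEEproof}
The rows of $\Lap^\dagger$ sum to zero, so
$\sum_j\Omega_{ij}=n\Lap^\dagger_{ii}+\Tr\Lap^\dagger$, and summing over $i$
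gives $\sum_{i<j}\Omega_{ij}=n\Tr\Lap^\dagger$. The traces cancel in
\eqref{eq:measure}, leaving $\M_k=\Lap^\dagger_{kk}$.

For $b,c\in\X$, put $u=\Lap(b)^\dagger e_k$ and $v=\Lap(c)^\dagger e_k$. By
\eqref{eq:pinv}, both vectors have zero sum and
$\Lap(b)u=\Lap(c)v=e_k-\one/n$. Hence $v^T\Lap(c)v=v_k=\M_k(c)$ and
$u^T\Lap(c)v=u^T\Lap(b)u=u_k=\M_k(b)$, so
\begin{equation}\label{eq:square}
\begin{split}
0&\leq(v-u)^T\Lap(c)(v-u)\\
 &=\M_k(c)-\M_k(b)+u^T\Lap(c-b)u.
\end{split}
\end{equation}
Now let $b=\sigma b'+(1-\sigma)b''$ with $b',b''\in\X$ and $0<\sigma<1$.
Average \eqref{eq:square} over $c=b'$ and $c=b''$ with weights $\sigma$ and
$1-\sigma$. The last term is linear in $c-b$, so it averages to zero, and
\begin{equation}\label{eq:jensen}
\M_k(b)\leq\sigma\M_k(b')+(1-\sigma)\M_k(b''),
\end{equation}
as required.
\end{IEEEproof}

\medskip
If $\mathcal{F}$ is convex and nondecreasing in each argument, then applying
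$\mathcal{F}$ to the inequalities \eqref{eq:jensen} for $k^1,\dots,k^r$ shows
that \eqref{eq:problem} is a convex problem. This completes the proof of the
convexity results of~\cite{Nagpal}. The rest of the paper draws further
consequences from \eqref{eq:square}.

\subsection{Strict Convexity}
Fix $k$ and call $u(b)=\Lap(b)^\dagger e_k$ the \textit{potential} of
$b\in\X$. Its $k$th entry is $\M_k(b)$, and it is the unique solution of
\begin{equation}\label{eq:potential}
\Lap(b)u=e_k-\one/n,\qquad u^T\one=0.
\end{equation}

\begin{corollary}\label{cor:equality}
Equality holds in \eqref{eq:jensen} if and only if $u(b')=u(b'')$.
\end{corollary}

\begin{IEEEproof}
Under equality, the square in \eqref{eq:square} vanishes for $c=b'$ and for
$c=b''$. In each case $u(c)-u(b)$ is constant and has zero sum, so it is
zero. Conversely, a common solution of \eqref{eq:potential} for $b'$ and
$b''$ is also a solution for $b$, so the three measures in \eqref{eq:jensen}
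coincide.
\end{IEEEproof}

\medskip
Thus $\M_k$ is strictly convex exactly when the potential determines the
weights. Proposition~\ref{prop:strict} identifies the networks for which this
happens. The answer does not depend on $k$.

\begin{proposition}\label{prop:strict}
The function $\M_k$ is strictly convex on $\X$ if and only if $G$ is a tree,
or $G$ has exactly one cycle and that cycle is a triangle.
\end{proposition}

\medskip
The proof is given in the Appendix.

\section{Interpretations}\label{sec:interpretations}
This section solves the single-node problem
\begin{equation}\label{eq:single}
\min_{b\in\X}\M_k(b),
\end{equation}
first on an arbitrary connected network and then on the two families treated
in~\cite{Nagpal}.

\subsection{Graph Theoretic Solution}
Let $d_i$ be the number of edges on a shortest path in $G$ from $k$ to $i$,
and let $\bar d=n^{-1}\sum_i d_i$. Choose one shortest path from $k$ to each
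other node, and let $p_l$ be the number of chosen paths that use edge $l$.
Theorem~\ref{thm:optimal} says that each edge should be weighted in
proportion to this count.

\begin{theorem}\label{thm:optimal}
The weights $b^*=p/(n\bar d)$ solve \eqref{eq:single}, and
$\M_k(b^*)=\bar d^{\,2}$. The solution is unique if and only if every node is
joined to $k$ by a unique shortest path.
\end{theorem}

\begin{IEEEproof}
The chosen paths reach every node and have total length $n\bar d$, so
$b^*\in\X$. The vector $d$ increases by one at each step of a chosen path.
The path to $i$ therefore contributes a telescoping sum, equal to $e_i-e_k$,
to $\Lap(p)d$, and
\[
\Lap(p)d=\one-ne_k.
\]
It follows that $u=\bar d\,(\bar d\one-d)$ solves \eqref{eq:potential} for
$b^*$, and that $u^T\Lap(b^*)u=\M_k(b^*)=u_k=\bar d^{\,2}$. Since
$|u_i-u_j|\leq\bar d$ on every edge, \eqref{eq:square} gives, for all
$c\in\X$,
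\begin{equation}\label{eq:lower}
\M_k(c)\geq2\bar d^{\,2}-\sum_{(i,j)\in E}c_{ij}(u_i-u_j)^2
\geq\bar d^{\,2}.
\end{equation}
So $b^*$ is optimal.

If some node has two shortest paths to $k$, exchanging one for the other
changes $b^*$. Suppose instead that shortest paths to $k$ are unique, so that
the edges with $d_i\neq d_j$ form a spanning tree. If $c$ is optimal, both
inequalities in \eqref{eq:lower} are equalities. The first gives $u(c)=u$,
and the second shows that $c$ is supported on this tree. Then $h=c-b^*$ is
supported on the tree and $\Lap(h)d=0$. If $h\neq0$, its support has a leaf
$i$, on an edge $l$, and $(\Lap(h)d)_i=\pm h_l\neq0$. Hence $h=0$.
\end{IEEEproof}

\subsection{Canonical Graphs}
Theorems~6 and~7 of~\cite{Nagpal} were proved through a gradient condition
for optimality and, for the complete graph, the spectrum of a star. Both
follow from Theorem~\ref{thm:optimal} by counting paths.

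\begin{corollary}
On a complete graph, the unique solution of \eqref{eq:single} gives weight
$1/(n-1)$ to each edge at $k$ and weight zero to all other edges. On a tree,
the unique solution is
\[
b^*_l=\frac{(na^k_l-a_l)^{1/2}}{\sum_{s=1}^m(na^k_s-a_s)^{1/2}}.
\]
Here $a_l$ counts the paths between unordered pairs of nodes that use edge
$l$, and $a^k_l$ counts those among them that have $k$ as an endpoint.
\end{corollary}

\begin{IEEEproof}
Shortest paths are unique in both cases. In a complete graph, those from $k$
are the edges at $k$. In a tree, edge $l$ separates $p_l$ nodes from $k$.
Thus $a^k_l=p_l$ and $a_l=p_l(n-p_l)$, so that $na^k_l-a_l=p_l^2$.
\end{IEEEproof}

\section{Electric Grid Application}\label{sec:grid}
Scenario~1 of~\cite{Nagpal} asks which generator bus is least vulnerable when
the line susceptances may be redistributed. By Theorem~\ref{thm:optimal}, the
answer over $\X$ is a generator bus with the smallest total distance to all
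buses. One breadth-first search per candidate finds both the bus and its
optimal susceptances. If the lower bound on algebraic connectivity used
in~\cite{Nagpal} is also imposed, then $\bar d^{\,2}$ remains a lower bound
on the vulnerability, and it is attained whenever $b^*$ meets that
constraint.

For a $57$-bus system, the optimal values $12.68$ and $36.42$ are reported
in~\cite{Nagpal}. To the printed precision these equal $(203/57)^2$ and
$(344/57)^2$, so they have the form that Theorem~\ref{thm:optimal} predicts.
This is only a consistency check, since we have not computed the distances
from the grid data.

\section{Conclusion}
We proved the convexity of the vulnerability measure by averaging the single
inequality \eqref{eq:square}. Evaluated at a potential built from graph
distances, the same inequality gives the optimal weights for one perturbed
node on any connected network, and its equality case decides when the measure
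is strictly convex. For several perturbed nodes,
Proposition~\ref{prop:strict} shows that the worst case problem has at most
one solution on a tree, or on a network whose only cycle is a triangle,
because a maximum of finitely many strictly convex functions is strictly
convex. We leave open when that problem has a unique solution on other
networks.

\appendices
\section{Proof of Proposition~\ref{prop:strict}}
\begin{IEEEproof}
By Corollary~\ref{cor:equality} and \eqref{eq:potential}, strict convexity
fails exactly when there are $b\in\X$ and $h\neq0$ such that $b+h\in\X$ and
\begin{equation}\label{eq:flat}
\Lap(h)u(b)=0,\qquad h^T\one=0.
\end{equation}
If all entries of $b$ are positive, any nonzero solution of \eqref{eq:flat}
can be scaled so that $b+h\in\X$. There are three cases.

\medskip
\textbf{Case 1:} $G$ has more than one cycle, so $m\geq n+1$. Take any
$b\in\X$ with positive entries. The entries of $\Lap(h)u(b)$ always sum to
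zero, so \eqref{eq:flat} imposes at most $n$ independent linear conditions on
$h$. A nonzero solution exists, and strict convexity fails.

\medskip
\textbf{Case 2:} $G$ is a tree, or its only cycle is a triangle. Let
$b\in\X$ and $u=u(b)$, and let $h$ satisfy \eqref{eq:flat}. Summing the
entries of $\Lap(b)u$ and of $\Lap(h)u$ over a nonempty set
$S\subseteq V\setminus\{k\}$ gives
\[
\sum b_{ij}(u_i-u_j)=\frac{|S|}{n},\qquad \sum h_{ij}(u_i-u_j)=0,
\]
where both sums run over the edges with $i\notin S$ and $j\in S$. For the cut
formed by a bridge $(i,j)$, the first equation gives $u_i\neq u_j$, and the
second then gives $h_{ij}=0$. This settles trees.

In the presence of a triangle, let $g_1,g_2,g_3$ be the differences of $u$
taken in order around it, and let $h_1,h_2,h_3$ be the corresponding entries
of $h$. Then \eqref{eq:flat} says that, for some $t$,
\[
h_1g_1=h_2g_2=h_3g_3=t,\qquad h_1+h_2+h_3=0.
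\]
Two edges of the triangle form a cut, so some $g_i$ is nonzero. Since
$g_1+g_2+g_3=0$, at least two are nonzero. If $t\neq0$, then all three are
nonzero and $\sum_i1/g_i=0$, which gives the contradiction
\[
\sum_i g_i^2=\Big(\sum_i g_i\Big)^2-2g_1g_2g_3\sum_i\frac1{g_i}=0.
\]
So $t=0$. Two of the $h_i$ then vanish, and hence so does the third. Thus
$h=0$, and $\M_k$ is strictly convex.

\medskip
\textbf{Case 3:} $G$ has exactly one cycle, of length $q+2$ with $q\geq2$.
Let $r$ be the node of the cycle nearest to $k$. Split the cycle into two
arcs from $r$ to a node $s$, the first with two edges and the second with $q$
edges. Direct both arcs from $r$ to $s$, and direct all bridges away from
$k$. Since $q\geq2$, there is an $\alpha>0$ with $\alpha+1/\alpha=q$. Let
$g_l$ equal $\alpha$ and $1/\alpha$ on the two edges of the first arc, and
$1$ on every other edge. The two arcs have the same total, so there is an
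$x\in\mathbb{R}^n$ that increases by $g_l$ along each directed edge $l$.

Send one unit of flow from $k$ to each other node, dividing it equally among
the directed paths to that node. Every edge $l$ carries a total flow $f_l>0$.
The weights $w_l=f_l/g_l$ satisfy
\[
\Lap(w)x=\sum_{l=(i\to j)}f_l(e_j-e_i)=\one-ne_k.
\]
Hence $b=w/(w^T\one)\in\X$ has positive entries, and by \eqref{eq:potential}
its potential is a linear combination of $x$ and $\one$. Set $h_l=1/g_l$ on
the first arc, $h_l=-1$ on the second, and $h_l=0$ elsewhere. Then
\[
\Lap(h)x=(e_s-e_r)-(e_s-e_r)=0
\]
and $h^T\one=1/\alpha+\alpha-q=0$. So $h$ is a nonzero solution of
\eqref{eq:flat}, and strict convexity fails.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Nagpal}
S.~V. Nagpal, G.~G. Nair, F.~Parise, and C.~L. Anderson, ``Designing robust
networks of coupled phase-oscillators with applications to the high voltage
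electric grid,'' arXiv:2201.00929, 2022.

\bibitem{Tyloo}
M.~Tyloo, L.~Pagnier, and P.~Jacquod, ``The key player problem in complex
oscillator networks and electric power grids: Resistance centralities
identify local vulnerabilities,'' \emph{Science Advances}, vol.~5, no.~11,
2019.

\bibitem{VanMieghem}
P.~Van~Mieghem, K.~Devriendt, and H.~Cetinay, ``Pseudoinverse of the
Laplacian and best spreader node in a network,'' \emph{Physical Review E},
vol.~96, 032311, 2017.

\bibitem{Ghosh}
A.~Ghosh, S.~Boyd, and A.~Saberi, ``Minimizing effective resistance of a
graph,'' \emph{SIAM Review}, vol.~50, no.~1, pp.~37--66, 2008.

\bibitem{Ogbonna}
G.~Ogbonna, D.~Bindel, and C.~L. Anderson, ``Minimizing the expected cost of
synchronization in lossless power networks,'' arXiv:2605.05105, 2026.

\bibitem{Parameswaran}
A.~Parameswaran, P.~Ebrahimzadeh, A.~Benigni, D.~Witthaut, and
I.~Ba\v{c}i\'c, ``Symmetry breaking in minimum dissipation networks,''
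arXiv:2505.24818, 2025.

\bibitem{Facca}
E.~Facca and M.~Benzi, ``Fast iterative solution of the optimal transport
problem on graphs,'' arXiv:2009.13478, 2020.

\bibitem{Boyd}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University
Press, 2004.

\bibitem{Kiefer}
J.~Kiefer, ``Optimum experimental designs,'' \emph{Journal of the Royal
Statistical Society, Series B}, vol.~21, pp.~272--319, 1959.

\bibitem{Pukelsheim}
F.~Pukelsheim and G.~P.~H. Styan, ``Convexity and monotonicity properties of
dispersion matrices of estimators in linear models,'' \emph{Scandinavian
Journal of Statistics}, vol.~10, pp.~145--149, 1983.

\bibitem{Bonifaci}
V.~Bonifaci, ``A Laplacian approach to $\ell_1$-norm minimization,''
arXiv:1901.08836, 2019.

\bibitem{Elfving}
G.~Elfving, ``Optimum allocation in linear regression theory,'' \emph{Annals
of Mathematical Statistics}, vol.~23, pp.~255--262, 1952.

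\end{thebibliography}
\end{document}
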